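\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumerate}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Worst-case rates for sample covariance matrices of linear processes]{Worst-case rates of convergence for the eigenvalue distribution of sample covariance matrices of causal linear processes}
\author{Claude}
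\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how slowly the spectral distribution of $p^{-1}\X\X^T$ can approach its limit law, taken at the ratio $n/p$, in Kolmogorov distance. The rows of the $p\times n$ matrix $\X$ are causal linear processes with common coefficients $c_j$ and independent standardized innovations with bounded fourth moments, and we assume $p\ge n$ and $n/p\to y>0$. If $c_j=O(j^{-1-\delta})$, the distance is almost surely $o(1/\log n)$. For no $\delta>0$ does a faster rate hold for all processes covered by the theorem of Pfaffel and Schlemm. If $c_j=O(\exp(-aj^\alpha))$ with $0<\alpha<1/2$, the best possible bound is $o(n^{-\alpha})$. At $\alpha=1/2$ the bound jumps to $O(n^{-1}\log^4n)$. The lower bounds hold along subsequences and are caused by very small eigenvalues. For Gaussian innovations, no other estimator of the limit law has a better worst-case rate in the first two regimes.
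\end{abstract}

\maketitle

\section{Introduction and main results}

Suppose that $p$ time series are recorded at $n$ instants and collected in a matrix $\X=(X_{i,t})\in\R^{p\times n}$. We consider the sample covariance matrix $W=p^{-1}\X\X^T$ when $p=p_n$ grows with $n$ so that
\begin{equation}\label{npy}
y_n:=n/p\to y\in(0,\infty).
\end{equation}
The object of study is the empirical spectral distribution $F^W$, which gives mass $1/p$ to each eigenvalue of $W$. The rows of $\X$ are causal linear processes,
\[
X_{i,t}=\sum_{j=0}^\infty c_jZ_{i,t-j},
\]
where the $c_j$ are real, absolutely summable and not all zero, and the $Z_{i,t}$ are independent with
\begin{equation}\label{Z}
\EE Z_{i,t}=0,\qquad \EE Z_{i,t}^2=1,\qquad \sigma_4:=\sup_{i,t}\EE Z_{i,t}^4<\infty.
\end{equation}
The transfer function is $\psi(z)=\sum_jc_jz^j$, and the spectral density is $f(\omega)=|\psi(\ee^{\ii\omega})|^2=\sum_h\gamma(h)\ee^{\ii h\omega}$. We write $\nu$ for the law of $f(\omega)$ when $\omega$ is uniform on the circle.

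For a probability measure $\nu$ on $[0,\infty)$, let $F_{y,\nu}$ be the distribution whose Stieltjes transform $m(z)=\int(x-z)^{-1}\dd F_{y,\nu}(x)$ solves the Marchenko--Pastur equation \cite{MP}
\begin{equation}\label{MPeq}
\frac1{m(z)}=-z+y\int\frac{t}{1+tm(z)}\,\dd\nu(t),\qquad z\in\C^+.
\end{equation}
Pfaffel and Schlemm \cite{PS} proved that $F^W\to F_{y,\nu}$ almost surely if $|c_j|\le C(j+1)^{-1-\delta}$ and $f$ satisfies some regularity conditions. For identically distributed innovations, Yao \cite{Yao} treated summable coefficients, and Merlev\`ede and Peligrad \cite{MePe} treated square summable coefficients and, more generally, regular stationary rows. These theorems give no rate.

Rates are customarily measured in the Kolmogorov distance $\|\cdot\|$, the supremum distance between distribution functions. Since \eqref{npy} may hold arbitrarily slowly, the relevant quantity is
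\[
D_n=\|F^W-F_{y_n,\nu}\|.
\]
For white noise, polynomial rates go back to Bai \cite{Bai}, and G\"otze and Tikhomirov \cite{GT} obtained $1/n$ up to logarithms for subexponential entries. For correlated entries there are polynomial rates \cite{BHZ,Chouard} and local laws \cite{KY,MM}. Under conditions on the population covariance matrix, these compare $F^W$ with the solution of \eqref{MPeq} for the population spectrum at size $n$. That spectrum converges to $\nu$ by Szeg\H{o}'s theorem, with error $O(1/n)$ for finite moving averages \cite{ZZTA}. One might therefore expect $D_n$ to decay like a power of $n$ under the hypotheses of \cite{PS}. We show that it need not, and we find the exact worst-case rate. We know of no earlier lower bound for this model beyond the trivial order $1/n$.

Our notation is as follows. For a set $S$ on the circle, $|S|$ is its normalized Lebesgue measure, and $\int g$ is the mean of a function $g$ on the circle. The Toeplitz matrix $T_n(g)$ is the matrix of the form $U\mapsto\int g|U|^2$ on polynomials of degree less than $n$. Thus $\Gamma_n=T_n(f)$ is the covariance matrix of a row, and we put $\nu_n=F^{\Gamma_n}$. The positive constants $c,C$ do not depend on $n$. The decay of the coefficients is described by one of the functions
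\begin{equation}\label{phi}
\phi(j)=(1+\delta)\log(1+j),\quad\delta>0,\qquad\text{or}\qquad\phi(j)=aj^\alpha,\quad a>0,\ 0<\alpha<\tfrac12.
\end{equation}

\begin{theorem}\label{lower}
Let $\phi$ be as in \eqref{phi}, and let $\epsilon_n$ be positive numbers tending to zero. There are real coefficients $(c_j)_{j\ge0}$ such that
\begin{enumerate}[i)]
\item $|c_j|\le\ee^{-\phi(j)}$ for all $j$;
\item $f$ is continuously differentiable, $f'\ne0$ almost everywhere, and almost every value is taken by $f$ only finitely often;
\item for every array satisfying \eqref{Z} and every sequence $p\ge n$ satisfying \eqref{npy},
\[
\limsup_{n\to\infty}\frac{\phi(n)D_n}{\epsilon_n}=\infty\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

Properties i) and ii) imply all hypotheses on the coefficients in \cite[Theorem 1.1]{PS}. That theorem therefore admits no general rate better than $o(1/\log n)$, however large $\delta$ is, and even for Gaussian innovations. The construction makes $\psi$ very small on a short arc and adds faint echoes at lags $3n,6n,\ldots$. The echoes interfere destructively on part of the arc, but $n$ consecutive observations see them only as white noise.

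The next theorem shows that the lower bound is exact, and that it disappears abruptly at $\alpha=1/2$.

\begin{theorem}\label{upper}
Assume \eqref{npy} and \eqref{Z}. Then, almost surely,
\begin{enumerate}[i)]
\item $D_n=o(1/\phi(n))$ if $|c_j|\le C\ee^{-\phi(j)}$ with $\phi$ as in \eqref{phi};
\item $D_n=O(n^{-1}\log^4n)$ if $|c_j|\le C\ee^{-a\sqrt j}$ for some $a>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $p\ge n$ and decay $\exp(-j^\alpha)$, the best exponent of $1/n$ is thus $\alpha$ when $\alpha<1/2$, and $1$ when $\alpha\ge1/2$. The decay $\exp(-\sqrt j)$ is the classical threshold of quasianalyticity in the disc \cite{Carleson,Korenblum}: beyond it, $\psi$ cannot vanish to infinite order on the circle. The effect of such deep zeros on a different quantity, the prediction error, is studied in \cite{BKS}.
\end{remark}

\begin{remark}
The slow convergence takes place at the lower end of the spectrum. Faster rates hold if $y>1$, or if the supremum in $D_n$ is restricted to $x\ge x_0>0$. Causality is also essential: for two-sided filters, $D_n$ need not tend to zero. Both facts are shown in Section~\ref{limits}.
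\end{remark}

Section~\ref{proofs} contains the proofs. Section~\ref{examples} gives a lower bound for arbitrary estimators and treats (fractionally integrated) ARMA processes.

\section{Proofs}\label{proofs}

We first prove the theorems with $D_n$ replaced by the deterministic quantity
\[
B_n=\|F_{y_n,\nu_n}-F_{y_n,\nu}\|.
\]
At the end of the section we show that the two differ by $O(n^{-1}\log^4n)$. For $m>0$ we put
\[
\Theta_\nu(m)=\int(1+mt)^{-1}\dd\nu(t).
\]

\begin{theorem}\label{bias}
Assume \eqref{npy}, and let $\phi$ be as in \eqref{phi}.
\begin{enumerate}[i)]
\item For every positive null sequence $\epsilon_n$ there are coefficients with properties i) and ii) of Theorem~\ref{lower} such that $\limsup\phi(n)B_n/\epsilon_n=\infty$ for every sequence $p\ge n$.
\item If $|c_j|\le C\ee^{-\phi(j)}$, then $B_n=o(1/\phi(n))$.
\item If $|c_j|\le C\ee^{-a\sqrt j}$, then $B_n=O(n^{-1}\log^2n)$.
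\end{enumerate}
\end{theorem}

\begin{proof}
The proof uses Lemmas~\ref{Flemma}--\ref{gevrey} below.

i) Let $\cA$ be the space of power series with $\|\psi\|_\cA=\sum_j|c_j|\ee^{\phi(j)}<\infty$. It is a Banach algebra because $\phi$ is subadditive, and $\psi\mapsto f$ maps it continuously into $C^1$. Fix $\beta\in(0,1)$ with $\phi(j)=o(j^{\beta/2})$, which is possible since $\alpha<1/2$. For $b>0$, $0\le\epsilon\le1$ and $0<\ell\le1$, define
\[
E_b(z)=\exp\bigl(-b(1-z)^{-\beta}\bigr),\qquad G_{\epsilon,\ell}(z)=\exp\Bigl(-\frac{\epsilon}{1+\ell-z}\Bigr).
\]
By Lemma~\ref{flat}, $E_b\in\cA$. Let $\cI$ be the closure in $\cA$ of the functions $E_bP$, where $b>0$ and $P$ is a nonzero real polynomial. Consider
\begin{align*}
\mathcal U_k&=\bigl\{\psi\in\cI:\ \Theta_\nu(m)>\max\{4\Theta_{\nu_n}(m),k\epsilon_n/\phi(n)\}\text{ for some }n\ge k,\ m>0\bigr\},\\
\mathcal V_k&=\bigl\{\psi\in\cI:\ |\{f'=0\}|<1/k\bigr\}.
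\end{align*}
Both sets are open in $\cI$. For $\mathcal V_k$ this holds because $|\{|f'|\le t\}|$ decreases to $|\{f'=0\}|$ as $t\downarrow0$. The set $\mathcal U_k$ is dense by Lemma~\ref{echo}. The set $\mathcal V_k$ contains every $E_bP$, since the corresponding $f$ is real analytic and nonconstant on $(0,2\pi)$.

By Baire's theorem some $\psi$ lies in all these sets. Sard's theorem gives the last assertion in ii) of Theorem~\ref{lower}. Lemma~\ref{Flemma} iii) shows that for every $k$ there is $n\ge k$ with $B_n\ge ky_n\epsilon_n/(2\phi(n))$. Finally we divide $\psi$ by its norm, which does not change $B_n$.

ii) Since $\psi$ is bounded, analytic in the disc and not identically zero, $\log f$ is integrable. Hence
\begin{equation}\label{szego}
|\{f\le t\}|=o\bigl(1/\log(1/t)\bigr),\qquad t\to0.
\end{equation}
For $\phi(j)=aj^\alpha$ the claim follows from Lemmas~\ref{sandwich} and \ref{gevrey}. For logarithmic $\phi$, put $\Delta_d=\sum_{|h|>d}|\gamma(h)|\le C\sum_{j>d}|c_j|$ and
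\begin{equation}\label{partial}
r_\pm(\omega)=\sum_{|h|\le d}\gamma(h)\ee^{\ii h\omega}\pm\Delta_d.
\end{equation}
Lemma~\ref{sandwich} gives
\begin{equation}\label{crude}
B_n\le C\bigl(d/n+\Delta_d^{1/2}+|\{f\le\Delta_d^{1/2}\}|\bigr).
\end{equation}
For $d=\lfloor\sqrt n\rfloor$ we have $\Delta_d\le Cn^{-\delta/2}$, so \eqref{szego} yields $B_n=o(1/\log n)$.

iii) Suppose that the smooth function $f$ vanishes to infinite order at a point $\zeta$ of the circle. Then so does $\psi$, and $\sum_jc_j\zeta^jj^k=0$ for all $k\ge0$. The function $\sum_jc_j\zeta^j\cos(t\sqrt j)$ is analytic for $|\Im t|<a$ and all its derivatives vanish at $0$, so it is zero. Its frequencies are distinct, so all $c_j$ vanish, a contradiction. Thus $f$ has finitely many zeros, each of finite order, and $|\{f\le t\}|\le Ct^c$. Now take $d=\lceil C\log^2n\rceil$ in \eqref{crude}, with $C$ large.
\end{proof}

We use the following case of the theorem of Silverstein and Bai \cite{SB}. Let $Y$ be an $N\times N'$ standard Gaussian matrix with $N'/N\to\kappa>0$. Let $A$ be symmetric and $T$ real diagonal, both deterministic, with spectral distributions converging to probability measures $\mu_A$ and $\mu_T$. Then the spectral distribution of $A+N^{-1}YTY^T$ converges almost surely to a probability measure whose Stieltjes transform satisfies
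\begin{equation}\label{SBeq}
m(z)=m_{\mu_A}\Bigl(z-\kappa\int\frac{t\,\dd\mu_T(t)}{1+tm(z)}\Bigr).
\end{equation}

\begin{lemma}\label{Flemma}
Let $\nu,\nu'$ be compactly supported probability measures on $[0,\infty)$.
\begin{enumerate}[i)]
\item On $(0,\infty)$, $F_{y,\nu}$ has a density bounded by $\sqrt y/x$. If $\nu\{0\}=0$, its mass at $0$ is $(1-y)_+$.
\item If $u\ge1$ and $\nu'(ut,\infty)\le\nu(t,\infty)+\epsilon$ for all $t>0$, then
\[
F_{y,\nu'}(x,\infty)\le F_{y,\nu}(x,\infty)+y\epsilon+\sqrt y\log u,\qquad x>0.
\]
\item If $y\le1$ and $\Theta_{\nu'}(m)\le\Theta_\nu(m)/4$ for some $m>0$, then $\|F_{y,\nu}-F_{y,\nu'}\|\ge y\Theta_\nu(m)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The imaginary part of \eqref{MPeq} gives $y\int|tm/(1+tm)|^2\dd\nu\le1$. Since $1+zm=y\int tm/(1+tm)\,\dd\nu$, we get $|1+zm|\le\sqrt y$, and Stieltjes inversion gives the density bound. At $z=-\lambda<0$, equation \eqref{MPeq} reads
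\begin{equation}\label{real}
\lambda m=1-y+y\Theta_\nu(m).
\end{equation}
The mass at $0$ is the limit of $\lambda m$ as $\lambda\to0$, so it is at least $1-y$. If it is positive, then $m\to\infty$, and it equals $1-y$.

ii) Let $T,T'$ be $N'\times N'$ diagonal matrices of quantiles of $\nu,\nu'$. After a permutation of the entries, $T'\le uT+T''$ with $T''$ of rank at most $\epsilon N'+1$. The min-max principle and \eqref{SBeq} with $A=0$, $\kappa=y$ give $F_{y,\nu'}(ux,\infty)\le F_{y,\nu}(x,\infty)+y\epsilon$. By i), $F_{y,\nu'}(x,ux]\le\sqrt y\log u$.

iii) Define $\lambda>0$ by \eqref{real}. That equation has only one positive solution $m$, so $m$ is the Stieltjes transform of $F_{y,\nu}$ at $-\lambda$. Let $m'$ be that of $F_{y,\nu'}$. The function $\lambda/(\lambda+x)$ has total variation one on $[0,\infty)$, and therefore
\[
\|F_{y,\nu}-F_{y,\nu'}\|\ge\lambda(m-m')=y\bigl(\Theta_\nu(m)-\Theta_{\nu'}(m')\bigr).
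\]
If $m'\le m/2$, the middle term is at least $\lambda m/2\ge y\Theta_\nu(m)/2$. Otherwise $\Theta_{\nu'}(m')\le2\Theta_{\nu'}(m)\le\Theta_\nu(m)/2$, and we use the last term.
\end{proof}

The next two lemmas construct the example. The factor $G_{\epsilon,\ell}$ is about $\ee^{-\epsilon/\ell}$ on an arc of length $\ell$. Placing it at a zero of infinite order costs little in $\cA$, however small $\ell$ is.

\begin{lemma}\label{flat}
For fixed $b>0$, the $j$th Taylor coefficient of $E_bG_{\epsilon,\ell}$ is at most $C\exp(-cj^{\beta/2})$ in modulus, uniformly in $0\le\epsilon\le1$ and $0<\ell\le1$. As $\epsilon\to0$, $E_bG_{\epsilon,\ell}\to E_b$ in $\cA$, uniformly in $\ell$.
\end{lemma}

\begin{proof}
Write $w=1-z$ and $r=|w|$. Consider the region $0<r\le3$, $\Re w\ge-\kappa r^{2-\beta}$, with $\kappa>0$ small. There $\Re w^{-\beta}\ge\frac12\cos(\beta\pi/2)r^{-\beta}$. If $\Re(w+\ell)\ge0$, then $|G_{\epsilon,\ell}|\le1$. Otherwise
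\[
-\Re\frac1{w+\ell}\le\frac{|\Re w|}{(\Im w)^2}\le2\kappa r^{-\beta}.
\]
For small $\kappa$, therefore, $|E_bG_{\epsilon,\ell}|\le\exp(-cr^{-\beta})$ in the region. On its boundary $|z|\ge\exp(cr^{2-\beta})$. Cauchy's formula bounds the $j$th coefficient by
\[
C\sup_{r>0}\exp(-cr^{-\beta}-cjr^{2-\beta})\le C\exp(-cj^{\beta/2}),
\]
as one sees by separating $r\le j^{-1/2}$ from $r>j^{-1/2}$. Since $G_{\epsilon,\ell}\to1$ uniformly in $\ell$ and $|z|\le1/2$, each coefficient converges uniformly in $\ell$. The second claim follows by dominated convergence.
\end{proof}

\begin{lemma}\label{echo}
Let $b>0$, let $P$ be a nonzero real polynomial, and let $\mathcal O$ be a neighbourhood of $E_{3b}P$ in $\cI$. There is $c>0$ such that for every large $n$ there are $\psi\in\mathcal O$ and $m>0$ with
\[
\Theta_\nu(m)\ge c/\phi(n)\qquad\text{and}\qquad\Theta_\nu(m)>4\Theta_{\nu_n}(m).
\]
\end{lemma}

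\begin{proof}
For $\zeta=\ee^{\ii\omega_0}$ with $0<\omega_0<\pi$, the function
\[
\Psi(z)=P(z)\,(E_bG_{\epsilon,\ell})(\zeta z)\,(E_bG_{\epsilon,\ell})(\bar\zeta z)
\]
has real coefficients. Rotations act isometrically and continuously on $\cA$. By Lemma~\ref{flat} we can therefore fix $\omega_0$ and $\epsilon>0$ so small that $E_b\Psi$ is as close as we wish to $E_{3b}P$ for all $\ell$. Put $M=1000$ and
\begin{equation}\label{params}
\tau=\ee^{-(3M+1)\phi(n)},\qquad\ell=\frac{\epsilon}{6\log(1/\tau)},\qquad R(z)=M^{-1/2}\sum_{k=1}^Mz^{3nk}.
\end{equation}
Then $\ell=c/\phi(n)$, and subadditivity gives $\|\tau R\|_\cA\le\sqrt M\ee^{-\phi(n)}\to0$. Hence
\[
\psi=E_b(\Psi+\tau R)
\]
lies in $\mathcal O$ for large $n$. We take $m=M|E_b(\zeta)|^{-2}\tau^{-2}$.

On the circle $|E_b|\le1$ and $|G_{\epsilon,\ell}|\le1$. With $\varrho=|1-\ee^{\ii\omega}|$ we have
\begin{equation}\label{poisson}
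-\log|G_{\epsilon,\ell}(\ee^{\ii\omega})|=\epsilon\,\frac{\ell+\varrho^2/2}{\ell^2+(1+\ell)\varrho^2}.
\end{equation}
Consequently
\begin{equation}\label{Gbounds}
|G_{\epsilon,\ell}|\le\tau^2\quad\text{for }|\omega|\le\ell,\qquad|G_{\epsilon,\ell}|\ge\tau^{1/4}/2\quad\text{for }8\ell\le|\omega|\le\pi.
\end{equation}

We first bound $\Theta_\nu(m)$ from below. On the arc $|\omega-\omega_0|\le\ell$ we have $\Psi=O(\tau^2)$. Wherever $\cos(3n\omega)\le0$,
\[
|R|^2\le\frac1{M\sin^2(3n\omega/2)}\le\frac2M.
\]
Since $n\ell\to\infty$, this holds on asymptotically half of the arc, and there $mf\le3$. Thus
\begin{equation}\label{thetalow}
\Theta_\nu(m)\ge\frac14\cdot\frac{\ell}{2\pi}\,(1-o(1))\ge\frac\ell{30}.
\end{equation}

Next we bound $\Theta_{\nu_n}(m)$ from above. Let $U$ and $V$ be the Taylor polynomials of degree $n$ of $E_b\Psi$ and $E_b$. By Lemma~\ref{flat}, the truncation errors are $O(\exp(-cn^{\beta/2}))$ on the circle. The coefficients of $U+\tau RV$ form $M+1$ blocks at mutual distance at least $2n$, so
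\begin{equation}\label{blocks}
T_n(|U+\tau RV|^2)=T_n(|U|^2+\tau^2|V|^2).
\end{equation}
Put $\tilde f=|E_b\Psi|^2+\tau^2|E_b|^2$. As $m=\ee^{O(\phi(n))}$ and $\phi(n)=o(n^{\beta/2})$, the operator norm of $m(\Gamma_n-T_n(\tilde f))$ is $o(\ell)$. For $g\ge1$, the Cauchy--Schwarz inequality bounds each diagonal entry of $T_n(g)^{-1}$ by $\int1/g$. Hence
\[
\Theta_{\nu_n}(m)\le\int\frac1{1+m\tilde f}+o(\ell).
\]

The two arcs $|\omega\pm\omega_0|\le8\ell$ have total measure $16\ell/\pi$, and on them $m\tilde f\ge M(1-o(1))$. They contribute at most $6\ell/M$ to the integral. The set where one of $P(z)$, $E_b(z)$, $E_b(\zeta z)$, $E_b(\bar\zeta z)$ has modulus below $\tau^{1/16}$ has measure $O(\tau^c+\phi(n)^{-1/\beta})=o(\ell)$. Everywhere else \eqref{Gbounds} gives $|E_b\Psi|\ge\tau^{3/4}/4$, so that $m\tilde f\ge\tau^{-1/2}$. Altogether
\[
\Theta_{\nu_n}(m)\le6\ell/M+o(\ell)<\ell/120.\qedhere
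\]
\end{proof}

For the upper bounds we enclose $f$ between rational spectral densities. The degree of a function on the circle means its degree as a rational function of $\ee^{\ii\omega}$. The counting estimate \eqref{count} extends the one for band matrices in \cite{ZZTA}.

\begin{lemma}\label{sandwich}
Let $r_\pm$ be real rational functions of degree at most $d$ without poles on the circle. Suppose that $r_-\le f\le r_+$ everywhere, and that $r_+-r_-\le\epsilon f$ outside a set of measure $\mu$, where $\epsilon\le1/2$. Then $B_n\le C(d/n+\epsilon+\mu)$.
\end{lemma}

\begin{proof}
We claim that for $r=r_\pm$ and all real $t$,
\begin{equation}\label{count}
\bigl|F^{T_n(r)}(t,\infty)-|\{r>t\}|\bigr|\le3d/n.
\end{equation}
We may assume $d<n$. Let $Q$ be the denominator of $r$. Then $S=(r-t)|Q|^2$ is a real trigonometric polynomial of degree at most $d$. For polynomials $V$ of degree less than $n-d$,
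\[
\int(r-t)|QV|^2=\frac1n\sum_{z^n=1}S(z)|V(z)|^2.
\]
Let $N_+$ be the number of these nodes with $S>0$. The form is positive definite on the $V$ that vanish at all the other nodes, a space of dimension at least $N_+-d$. It is nonpositive on the $V$ that vanish at the $N_+$ nodes, a space of dimension at least $n-d-N_+$. So the number of eigenvalues above $t$ is within $d$ of $N_+$. The set $\{S>0\}$ consists of at most $2d$ arcs, so $N_+$ is within $2d$ of $n|\{r>t\}|$. This proves \eqref{count}.

Since $T_n(r_-)\le\Gamma_n\le T_n(r_+)$, we obtain, with $u=1/(1-\epsilon)$,
\[
\nu_n(ut,\infty)\le\nu(t,\infty)+\mu+3d/n,\qquad\nu(ut,\infty)\le\nu_n(t,\infty)+\mu+3d/n.
\]
Lemma~\ref{Flemma} ii) completes the proof.
\end{proof}

The partial sums \eqref{partial} are too crude to give the exponent $\alpha$. The next lemma uses a high degree only where $f$ is small. Its tools are an inequality of Remez type, in the spirit of \cite{NSV}, and Shepard's rational partition of unity \cite{Shepard}.

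\begin{lemma}\label{gevrey}
If $|c_j|\le C\exp(-aj^\alpha)$ with $0<\alpha<1/2$, then for large $n$ the hypotheses of Lemma~\ref{sandwich} can be met with $d=o(n^{1-\alpha})$, $\epsilon=1/n$ and $\mu=o(n^{-\alpha})$.
\end{lemma}

\begin{proof}
Put $s=1/\alpha-1>1$. There is a constant $A$ such that, for all $d\ge1$ and all $\omega_0$, the $d$th derivatives of $f$ and of $t\mapsto f(\omega_0+2\arctan t)$ are bounded on $\R$ by $d!\,(Ad^s)^d$. To see this, apply Cauchy's estimate to $\ee^{\ii ht}$ and $\ee^{2\ii h\arctan t}$ on discs of radius $(2+|h|/d)^{-1}$. Both functions are at most $\ee^{3d}$ there, and $\sum_h|\gamma(h)|(2+|h|/d)^d\le(Cd^s)^d$.

A dyadic arc $I$ of generation $k$ has $|I|=2^{-k}$, and $4I$ denotes the concentric arc of four times its length. Let $d_k$ be the largest even integer with $8\pi2^{-k}Ad_k^s\le\ee^{-2}$. Fix $k_0\ge3$ with $d_{k_0}\ge2$, so that $d_k\asymp2^{k/s}$ for $k\ge k_0$. We call $I$ \emph{low} if $\sup_If\le\ee^{-d_k}$. If $I$ is not low, then
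\begin{equation}\label{remez}
|\{\omega\in4I:f(\omega)\le t\}|\le C|I|\,t^{1/d_k},\qquad t>0.
\end{equation}
Indeed, suppose that this set fills a fraction $\vartheta>0$ of $4I$, and write $d=d_k$. The set contains $d$ points whose spacings are at least $\vartheta/d$ times the length of $4I$. The Lagrange interpolant of $f$ at these points is at most $t(2\ee/\vartheta)^d$ on $4I$, and the interpolation error is at most $\ee^{-2d}$. Thus $\ee^{-d}\le\ee^{-2d}+t(2\ee/\vartheta)^d$, which gives $\vartheta\le2\ee^3t^{1/d}$.

We now partition the circle. Choose $K$ with $2^K\asymp n^{1-\alpha}$, so that $d_K\asymp n^\alpha$. Start with the arcs of generation $k_0$, and keep bisecting low arcs of generation less than $K$. We call the resulting arcs leaves. A leaf of generation $k>k_0$ lies in $\{f\le\ee^{-d_{k-1}}\}$. By \eqref{szego}, the leaves of generation $k$ have total measure at most $\kappa_k2^{-k/s}$, where $\kappa_k$ does not depend on $n$ and tends to zero.

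Put $\theta=(1-1/s)/2$, and cut each leaf of generation $k$ into dyadic arcs of generation
\[
k'=k+\lceil\theta(K-k)\rceil\in[\theta K,K].
\]
The number $N$ of arcs $J$ so obtained satisfies
\begin{equation}\label{N}
N\le\sum_{k=k_0}^K\kappa_k2^{k'-k/s}\le2\cdot2^{K(1-1/s)}\sum_{k=k_0}^K\kappa_k2^{-\theta(K-k)}=o(2^K/d_K).
\end{equation}

For such an arc $J$, with generation $k'$ and centre $\omega_J$, put $d_J=d_{k'}$ and $u_J=2^{k'-1}\tan((\omega-\omega_J)/2)$. This is a rational function of degree one, with $|u_J|\le1$ on $J$ and $|u_J|>\ee$ outside $4J$. By Taylor's theorem there is a polynomial $P_J$ of degree less than $d_J$ such that
\[
|f-P_J(u_J)|\le(\ee^{-2}u_J)^{d_J}
\]
on the whole circle. Define
\[
\chi_J=\frac{u_J^{-4d_K}}{\sum_{J'}u_{J'}^{-4d_K}},\qquad r_\pm=\sum_J\chi_J\bigl(P_J(u_J)\pm(\ee^{-2}u_J)^{d_J}\bigr).
\]
Then $r_-\le f\le r_+$. Each $r_\pm$ is a quotient of two sums of $N$ rational functions of degree at most $4d_K$. By \eqref{N} its degree is at most $8Nd_K=o(n^{1-\alpha})$. The denominator of $\chi_J$ is at least one, so $\chi_J\le\min\{1,u_J^{-4d_K}\}$ and
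\begin{equation}\label{gap}
r_+(\omega)-r_-(\omega)\le2\sum_{J:\ \omega\in4J}\ee^{-2d_J}+2N\ee^{-3d_K}.
\end{equation}
In particular $r_\pm$ have no poles on the circle.

Let $\mathcal B=\bigcup_J\{\omega\in4J:f(\omega)\le\ee^{-d_J}\}$. Outside $\mathcal B$ we have $f>\ee^{-d_J}\ge\ee^{-d_K}$ for every $J$ occurring in \eqref{gap}. Since every $d_J$ is at least $cn^{\alpha\theta}$, it follows that $r_+-r_-\le f/n$ there. The arcs $J$ cut from a leaf $I$ of generation $k$ satisfy $4J\subset4I$, and they contribute at most $C|I|\exp(-d_{k'}/d_k)$ to $|\mathcal B|$. This is \eqref{remez} if $k<K$, and it is trivial if $k=K$. Therefore
\[
|\mathcal B|\le C\sum_{k=k_0}^K\kappa_k2^{-k/s}\exp\bigl(-c2^{\theta(K-k)/s}\bigr)=o(2^{-K/s})=o(n^{-\alpha}).\qedhere
\]
\end{proof}

It remains to compare $F^W$ with $F_{y_n,\nu_n}$. Our examples have eigenvalues as small as $\ee^{-c\phi(n)}$, so the estimate must be uniform in $\Gamma_n$. We prove it by the known method of characteristics (see, for instance, \cite{vSW}), adding one row at a time.

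\begin{lemma}\label{random}
Assume \eqref{npy} and \eqref{Z}. For large $n$, with probability at least $1-n^{-2}$,
\[
\|F^W-F_{y_n,\nu_n}\|\le Cn^{-1}\log^4n.
\]
Neither $C$ nor the threshold for $n$ depends on the coefficients.
\end{lemma}

\begin{proof}
The matrix $\Gamma_n$ is positive definite. Write the $i$th row of $\X$ as $(\Gamma_n^{1/2}\xi_i)^T$. The $\xi_i$ are independent, and $\xi_i=V(Z_{i,t})_t$ with $VV^T=I$. Hence, for complex symmetric $A$,
\begin{equation}\label{quad}
\EE|\xi_i^TA\xi_i-\tr A|^2\le(\sigma_4+2)\tr AA^*.
\end{equation}
Fix $\lambda>0$, and put $\Lambda=\log n$. For $0\le k\le p$ and $w\in\C^+$ define, with principal logarithms,
\[
H_k=\lambda\Gamma_n^{-1}-\frac1p\sum_{i\le k}\xi_i\xi_i^T,\qquad L_k(w)=\tr\log(H_k-w),\qquad s_k(w)=\frac1p\tr(H_k-w)^{-1}.
\]
Then $L_k'=-ps_k$ and $|s_k'|\le\Im s_k/\Im w$. By Sylvester's law of inertia, $H_p$ has exactly $pF^W(\lambda,\infty)$ negative eigenvalues.

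\emph{Step 1: the deterministic counterpart.} Replace $(n,p,\Gamma_n)$ by $(Nn,Np,\Gamma_n\otimes I_N)$, take Gaussian $\xi_i$, and let $N\to\infty$. By \eqref{SBeq}, the spectral distribution of the analogue of $H_p$ tends to a measure $\rho$, and $s(w)=y_n\int(x-w)^{-1}\dd\rho$ satisfies
\[
s=s_0(w+g),\qquad g=1/(1-s).
\]
An atom of $\rho$ at $0$ would give $s\to\infty$ and $g\to0$ as $w=\ii\eta\to0$. This is impossible because $H_0$ is invertible. The law of inertia therefore gives $n\rho(-\infty,0)=pF_{y_n,\nu_n}(\lambda,\infty)$. Moreover
\begin{equation}\label{Lfree}
L(w):=n\int\log(x-w)\,\dd\rho=L_0(w+g)+p(g-1-\log g),
\end{equation}
since both sides have derivative $-ps$ and their difference vanishes at $\ii\infty$.

The quantity $p\eta\Im s(\ii\eta)=n\int\eta^2/(x^2+\eta^2)\,\dd\rho$ takes every value in $(0,n)$. Choose $\eta$ so that it equals $\Lambda^4$. From now on $s$ and $g$ are the values at $\ii\eta$, and $v=\Im s$. Then $\Im g=|g|^2v$ and $|g|v\le1$. Put
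\[
w_k=\ii\eta+(1-k/p)g,\qquad\eta_k=\Im w_k,\qquad\theta_k=\frac{\Im g}{p\eta_k}.
\]
We have $\eta_{k-1}=(1+\theta_k)\eta_k$ and $\eta_0/\eta\le1+p$, and hence
\begin{equation}\label{small}
\frac{|g|}p\le\frac{\eta}{\Lambda^4},\qquad\frac1{p\eta_k}\le\frac v{\Lambda^4},\qquad\theta_k\le\Lambda^{-4},\qquad\sum_{k=1}^p\theta_k\le C\Lambda.
\end{equation}

\emph{Step 2: adding one row.} Let $e_k=s_k(w_k)-s$, so that $e_0=0$. Let $\mathcal G_k$ be the event that $|e_j|\le v/\Lambda$ for all $j<k$. It is determined by the first $k-1$ rows. In this step we work on $\mathcal G_k$.

By Harnack's inequality, $\Im s_{k-1}\le Cv$ on the disc $\mathcal D_k=\{|w-w_k|\le\eta_k/2\}$, which contains $w_{k-1}$. There $|s_{k-1}'|\le Cv/\eta_k$ and $|s_{k-1}''|\le Cv/\eta_k^2$. So $t_k=s_{k-1}(w_k)$ satisfies
\begin{equation}\label{tk}
|t_k-s-e_{k-1}|\le\frac C{p\eta_k},\qquad|t_k-s|\le\frac{2v}\Lambda,\qquad|g(1-t_k)-1|\le\frac2\Lambda.
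\end{equation}
A second use of Harnack's inequality gives $\Im(1-s_{k-1})^{-1}\le C\Im g$ on $\mathcal D_k$.

With $q_k(w)=p^{-1}\xi_k^T(H_{k-1}-w)^{-1}\xi_k$, the formula for a rank-one update reads
\begin{equation}\label{update}
L_k-L_{k-1}=\log(1-q_k)=\log(1-s_{k-1})+h_k,\qquad h_k=\log(1+\delta_k),\quad\delta_k=\frac{s_{k-1}-q_k}{1-s_{k-1}}.
\end{equation}
Let $\EE_{k-1}$ denote expectation given the first $k-1$ rows. Then $\EE_{k-1}\delta_k=0$, and on $\mathcal D_k$ we get from \eqref{quad} that
\[
\EE_{k-1}|\delta_k|^2\le\frac{C\Im s_{k-1}}{p\eta_k|1-s_{k-1}|^2}\le C\theta_k.
\]
For every $\delta\ne-1$ we have $|\arg(1+\delta)|\le C\min\{1,|\delta|\}$ and $|\arg(1+\delta)-\Im\delta|\le C|\delta|^2$. So at each point of $\mathcal D_k$ the variable $Y=\Im h_k$ satisfies
\begin{equation}\label{incr}
|Y|\le C,\qquad|\EE_{k-1}Y|+\EE_{k-1}|Y|^2\le C\theta_k.
\end{equation}
The same bounds hold for $Y=\eta_kh_k'(w_k)$, because
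\[
\eta_kh_k'(w_k)=\frac{2\ii}\pi\int_0^{2\pi}\Im h_k\bigl(w_k+\tfrac12\eta_k\ee^{\ii t}\bigr)\ee^{-\ii t}\,\dd t.
\]

Differentiate \eqref{update} at $w_k$, and expand $s_{k-1}(w_{k-1})$ around $w_k$ to second order. This gives
\[
e_k-e_{k-1}=\frac{g\,s_{k-1}'(w_k)}{p(1-t_k)}\,(t_k-s)-\frac{h_k'(w_k)}p+O\Bigl(\frac{\theta_k}{p\eta_k}\Bigr).
\]
By \eqref{tk}, the coefficient of $t_k-s$ has modulus at most $\theta_k^*:=(1+C/\Lambda)\theta_k$. Also by \eqref{tk}, we may replace $t_k-s$ by $e_{k-1}$ within the stated error.

\emph{Step 3: summation.} Freedman's inequality \cite{Freedman} states that a sum of real martingale differences bounded by $C$, with total conditional variance at most $\Sigma$, exceeds $x$ with probability at most $\exp(-x^2/(2\Sigma+2Cx))$. By \eqref{small} and \eqref{incr}, with probability at least $1-n^{-5}$ we therefore have, for all $k\le p$,
\begin{equation}\label{mart}
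\Bigl|\sum_{j\le k}\mathbf 1_{\mathcal G_j}\eta_kh_j'(w_j)\Bigr|+\Bigl|\sum_{j\le k}\mathbf 1_{\mathcal G_j}\Im h_j(w_j)\Bigr|\le C\Lambda.
\end{equation}
Assume \eqref{mart}. On $\mathcal G_k$, Step 2 gives
\[
|e_k|\le U_k+\frac{C\Lambda}{p\eta_k},\qquad U_k=\sum_{j\le k}\theta_j^*|e_{j-1}|,
\]
and likewise for all smaller indices. Since $\eta_{k-1}=(1+\theta_k)\eta_k$, it follows that
\[
\eta_kU_k\le(1+C\theta_k/\Lambda)\,\eta_{k-1}U_{k-1}+C\theta_k\Lambda/p.
\]
By \eqref{small}, $\eta_kU_k\le C\Lambda^2/p$, and so
\begin{equation}\label{ek}
|e_k|\le\frac{C\Lambda^2}{p\eta_k}\le\frac v\Lambda.
\end{equation}
By induction, all $\mathcal G_k$ occur and \eqref{ek} holds for all $k$.

Now $|g(t_k-s)|^2\le C\theta_k\Lambda^4/(p\eta_kv)\le C\theta_k$. From \eqref{update} and Taylor's formula,
\begin{align*}
L_k(w_k)-L_{k-1}(w_{k-1})&=\log(1-t_k)+gt_k+h_k(w_k)+O(\theta_k)\\
&=g-1-\log g+h_k(w_k)+O(\theta_k),
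\end{align*}
because $\log(1-t)+gt$ is stationary at $t=s$. Summing over $k$ and using \eqref{Lfree} and \eqref{mart}, we find
\begin{equation}\label{Lclose}
|\Im(L_p-L)(\ii\eta)|\le C\Lambda.
\end{equation}

\emph{Step 4: counting.} For real $x$ we have the following form of Pleijel's inequality \cite{Pleijel}:
\[
\Bigl|\mathbf 1_{\{x<0\}}+\frac1\pi\Im\Bigl(\log(x-\ii\eta)+\frac{\ii\eta}{x-\ii\eta}\Bigr)\Bigr|\le\frac{\eta^2}{x^2+\eta^2}.
\]
With $|x|=\eta\cot\vartheta$, it reduces to $\vartheta-\sin\vartheta\cos\vartheta\le\pi\sin^2\vartheta$ on $(0,\pi/2]$. Integrate it against $nF^{H_p}$ and against $n\rho$. By \eqref{ek} and \eqref{Lclose},
\[
p\,|F^W(\lambda,\infty)-F_{y_n,\nu_n}(\lambda,\infty)|\le C\Lambda+p\eta|e_p|+p\eta(2v+|e_p|)\le C\Lambda^4.
\]
Apply this at $n$ points $\lambda$ that divide the continuous part of $F_{y_n,\nu_n}$ into equal masses. Since $F^W\{0\}\ge(1-y_n)_+=F_{y_n,\nu_n}\{0\}$, monotonicity extends the bound to all $\lambda$.
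\end{proof}

\begin{proof}[Proof of Theorems~\ref{lower} and \ref{upper}]
By Lemma~\ref{random} and the Borel--Cantelli lemma, $|D_n-B_n|=O(n^{-1}\log^4n)$ almost surely. In Theorem~\ref{lower} we may enlarge $\epsilon_n$ so that $\epsilon_n\ge1/\log n$ for large $n$. Then $n^{-1}\log^4n=o(\epsilon_n/\phi(n))$, and both theorems follow from Theorem~\ref{bias}.
\end{proof}

\section{Illustrative examples}\label{examples}

\subsection{Two moving averages that cannot be told apart}
The slow rate is not a defect of the empirical spectral distribution. Let $\mathcal C$ be the class of real coefficient sequences with $|c_j|\le C_0\ee^{-\phi(j)}$ and $|c_0|\ge\ee^{-2}$.

\begin{proposition}
Let $\phi$ be as in \eqref{phi} and let $C_0$ be large enough. Suppose that the innovations are standard Gaussian and that $p\ge n$ satisfies \eqref{npy}. Then
\[
\inf_{\hat F}\ \sup_{(c_j)\in\mathcal C}\EE\|\hat F-F_{y_n,\nu}\|\asymp\frac1{\phi(n)},
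\]
where the infimum is over all estimators $\hat F$ based on $\X$. The estimator $F^W$ attains this order.
\end{proposition}

\begin{proof}
Jensen's formula gives $\int\log f\ge-4$ on $\mathcal C$. So \eqref{szego} holds uniformly on $\mathcal C$ with $O$ in place of $o$, and the same is then true of Theorem~\ref{bias} ii). Together with Lemma~\ref{random} this proves the upper bound.

For the lower bound, use \eqref{params} with $\epsilon=1$, and let $U$ be the Taylor polynomial of degree $n$ of $E_1G_{1,\ell}$. By Lemma~\ref{flat}, the polynomials
\[
\psi=U+\tau R,\qquad\psi^*=U+\tau z^{3n}
\]
both define members of $\mathcal C$. As in \eqref{blocks}, both have $\Gamma_n=T_n(|U|^2)+\tau^2I$, so they give the same law of $\X$.

Let $\nu$ and $\nu^*$ be the laws of their spectral densities, and put $m=M\tau^{-2}$. As in \eqref{thetalow}, $\Theta_\nu(m)\ge\ell/30$. For $|\omega|\ge8\ell$ we have $|\psi^*|\ge\tau^{1/2}$ by \eqref{Gbounds}, so this range contributes $O(\tau)$ to $\Theta_{\nu^*}(m)$. For fixed $x\ne0$, equation \eqref{poisson} gives $|U(\ee^{\ii\ell x})|=\tau^{6/(1+x^2)+o(1)}$. Hence $(1+m|\psi^*(\ee^{\ii\ell x})|^2)^{-1}$ tends to $1/(1+M)$ if $x^2<5$, and to $0$ if $x^2>5$. By dominated convergence, $\Theta_{\nu^*}(m)\le\ell/M$ for large $n$.

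Lemma~\ref{Flemma} iii) now gives $\|F_{y_n,\nu}-F_{y_n,\nu^*}\|\ge y_n\ell/60$. Every estimator has an expected error of at least half this amount for one of the two processes.
\end{proof}

\subsection{ARMA and fractionally integrated ARMA processes}
For a causal ARMA process we can take $r_\pm=f$ in Lemma~\ref{sandwich}. Hence $B_n=O(1/n)$, even if the moving average polynomial has roots on the circle.

The fractionally integrated processes considered in \cite{PS} have $f=r\cdot(2-2\cos\omega)^{-d}$ with $r$ rational and $-1/2<d<0$. By \cite{Ganelius}, the function $x^{-d}$ can be approximated uniformly on $[0,4]$ by rational functions of degree $k$ with error $O(\ee^{-c\sqrt k})$. Also $|\{f\le t\}|\le Ct^c$. Lemma~\ref{sandwich} with degree $C\log^2n$ gives $B_n=O(n^{-1}\log^2n)$.

In both families, therefore, $D_n=O(n^{-1}\log^4n)$ almost surely. The coefficients of the second family decay only polynomially, so slow decay permits slow convergence but does not force it.

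\subsection{Long samples and two-sided filters}\label{limits}
The condition $p\ge n$ in Theorem~\ref{lower} cannot be dropped. By \eqref{partial} and \eqref{count},
\[
\nu_n(t+2\Delta_d,\infty)\le\nu(t,\infty)+6d/n,
\]
and the same holds with $\nu$ and $\nu_n$ exchanged. In the Gaussian model used for Lemma~\ref{Flemma} ii), adding $2\Delta_dI$ to $T$ moves the eigenvalues by at most $C\Delta_d$ in the limit. By Lemma~\ref{Flemma} i), the distribution functions of $F_{y_n,\nu_n}$ and $F_{y_n,\nu}$ then differ by at most $C(d/n+\Delta_d)$ on $[x_0,\infty)$, for each fixed $x_0>0$.

If $y>1$, choose $t_0>0$ with $y\,\nu(t_0,\infty)>1$. Comparison with the Marchenko--Pastur law shows that, for large $n$, the support of $F_{y_n,\nu}$ is bounded away from $0$. The bound then holds on the whole line. So for $y>1$, almost surely, $D_n=O(n^{-\delta/(1+\delta)})$ if $c_j=O(j^{-1-\delta})$, and $D_n=O(n^{-1}\log^Cn)$ if $c_j=O(\exp(-aj^\alpha))$ for some $a,\alpha>0$.

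Finally, consider two-sided filters. For any $\alpha<1$ there is a nonzero, even, real function that vanishes on an arc and whose Fourier coefficients satisfy $c_j=O(\exp(-|j|^\alpha))$. Use these $c_j$, $j\in\mathbb Z$, as the filter, and let $p\ge n$. Then $\nu\{0\}>0$, and \eqref{real} shows that $F_{y_n,\nu}\{0\}\ge1-y_n+y_n\nu\{0\}$. On the other hand $F_{y_n,\nu_n}\{0\}=1-y_n$. The proof of Lemma~\ref{random} does not use causality, so $\liminf D_n\ge y\,\nu\{0\}>0$ almost surely. Thus Theorem~\ref{upper} has no analogue for two-sided filters at these rates of decay.

\begin{thebibliography}{99}
\bibitem{Bai} Z. D. Bai, Convergence rate of expected spectral distributions of large random matrices. Part II. Sample covariance matrices, \emph{Ann. Probab.} 21 (1993).
\bibitem{BHZ} Z. Bai, J. Hu and W. Zhou, Convergence rates to the Marchenko--Pastur type distribution, \emph{Stochastic Process. Appl.} 122 (2012).
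\bibitem{BKS} A. Borichev, A. Kononova and M. Sodin, Notes on the Szeg\H{o} minimum problem. I. Measures with deep zeroes, \emph{Israel J. Math.} 240 (2020).
\bibitem{Carleson} L. Carleson, Sets of uniqueness for functions regular in the unit circle, \emph{Acta Math.} 87 (1952).
\bibitem{Chouard} C. Chouard, Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure, arXiv:2211.13044.
\bibitem{Freedman} D. A. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975).
\bibitem{Ganelius} T. Ganelius, Rational approximation to $x^\alpha$ on $[0,1]$, \emph{Anal. Math.} 5 (1979).
\bibitem{GT} F. G\"otze and A. Tikhomirov, On the rate of convergence to the Marchenko--Pastur distribution, arXiv:1110.1284.
\bibitem{KY} A. Knowles and J. Yin, Anisotropic local laws for random matrices, \emph{Probab. Theory Related Fields} 169 (2017).
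\bibitem{Korenblum} B. I. Korenblum, Quasianalytic classes of functions in a circle, \emph{Dokl. Akad. Nauk SSSR} 164 (1965).
\bibitem{MM} R. Ma and T. Misiakiewicz, The anisotropic local law for sample covariance matrices under quadratic-form concentration, arXiv:2609.09440.
\bibitem{MP} V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, \emph{Mat. Sb.} 72 (1967).
\bibitem{MePe} F. Merlev\`ede and M. Peligrad, On the empirical spectral distribution for matrices with long memory and independent rows, \emph{Stochastic Process. Appl.} 126 (2016).
\bibitem{NSV} F. Nazarov, M. Sodin and A. Volberg, Lower bounds for quasianalytic functions, I. How to control smooth functions, \emph{Math. Scand.} 95 (2004).
\bibitem{PS} O. Pfaffel and E. Schlemm, Eigenvalue distribution of large sample covariance matrices of linear processes, \emph{Probab. Math. Statist.} 31 (2011), 313--329; arXiv:1201.3828.
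\bibitem{Pleijel} \AA. Pleijel, On a theorem by P. Malliavin, \emph{Israel J. Math.} 1 (1963).
\bibitem{Shepard} D. Shepard, A two-dimensional interpolation function for irregularly-spaced data, \emph{Proc. 23rd ACM National Conference} (1968).
\bibitem{SB} J. W. Silverstein and Z. D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, \emph{J. Multivariate Anal.} 54 (1995).
\bibitem{vSW} P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, \emph{Electron. Commun. Probab.} 24 (2019).
\bibitem{Yao} J. Yao, A note on a Mar\v{c}enko--Pastur type theorem for time series, \emph{Statist. Probab. Lett.} 82 (2012).
\bibitem{ZZTA} P. Zizler, R. A. Zuidwijk, K. F. Taylor and S. Arimoto, A finer aspect of eigenvalue distribution of selfadjoint band Toeplitz matrices, \emph{SIAM J. Matrix Anal. Appl.} 24 (2002).
\end{thebibliography}

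\end{document}
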